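# Inflating the covariance: dimension-free guarantees for combining unbiased and biased estimators under box constraints on the bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a vector parameter has an unbiased Gaussian estimator and an independent biased one, that both covariance matrices are known, and that the bias lies in a box. How close to optimal can a computable combination be? Existing guarantees either require the box to be aligned with the noise or lose a logarithmic factor. We inflate the covariance of the biased estimator by the solution of one convex program and then weight by precision. Under the squared Mahalanobis loss defined by the unbiased estimator, the maximum risk is at most 8.1 times the minimax risk, for every dimension, every box and all covariances. The proof turns a correlated Gaussian prior into a prior on the box by means of a new entropy inequality. When the bias bounds vary proportionally and the confidence level is at least 75%, we also construct nested Mahalanobis balls around one prespecified center, with radii within a universal factor of the optimum at every bias level. Finally, for an arbitrary symmetric convex constraint in Gaussian linear regression, we show that the worst inefficiency of linear estimators under prediction loss, over all designs, is polynomially equivalent to a volume ratio.

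## 1 Introduction

Researchers often have two estimates of the same vector, one trustworthy but noisy and the other precise but possibly biased. Two examples motivate this paper.

**Example 1.1.** A randomized trial and an observational study both estimate the effects of several treatments on several outcomes. The analyst bounds the confounding bias of each observational estimate. The estimates within each study are correlated, because they share units and control groups.

**Example 1.2.** A regression has a strongly correlated design, and each coefficient has a known bound. Estimating the mean response is the special case of our problem in which the biased estimator has no sampling error.

Lin, Bickel and Ding (2026) study such problems through sensitivity analysis. They fix a combined estimator and surround it with confidence regions that grow with the bias bound. Their b-value is the bound at which a rejection disappears. For vectors, they allow arbitrary covariances and restrict the bias to a box. They leave aside the optimal center and shape (their Remark 4.1). This raises the following question:

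> *Is there a computable way to combine the two estimators that is nearly as accurate as any other, whatever the dimension and the correlations?*

For a scalar, linear estimators suffice (Donoho, 1994), a fact that underlies bias-aware inference (Armstrong and Kolesár, 2018). For a vector with independent errors and an aligned box, linear estimators are within the factor 1.25 of the minimax risk (Donoho, Liu and MacGibbon, 1990). That proof splits the problem into coordinates, which correlation prevents. For general covariances and quadratic losses, Juditsky and Nemirovski (2018) prove near-optimality of linear estimators up to a logarithmic factor. Logarithms also appear in the guarantees of Javanmard and Zhang (2012) and Juditsky and Nemirovski (2020). Neykov (2023) attains the minimax rate over any convex set under direct observation, with a computationally intractable estimator.

We remove the logarithm for the Mahalanobis loss of the unbiased estimator (Theorem 3.1). The estimator treats bias as extra variance, an old idea (Pocock, 1976). Our contribution is a choice of the extra covariance matrix for which no other estimator can have a much smaller maximum risk. The choice of loss matters: for some other quadratic losses the logarithm is necessary (Proposition 5.1).

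Sensitivity analysis asks for more:

> *Can one prespecified center give nearly optimal confidence regions at all bias levels?*

Theorem 4.1 says yes, up to a universal constant, for Mahalanobis balls and proportional bias bounds. Theorem 4.2 compares an explicit ellipsoid with regions of arbitrary shape, in volume. Theorem 5.1 identifies, in the setting of Example 1.2, the geometric property of the constraint that makes linear estimators nearly minimax for all designs. Related work addresses different criteria: Armstrong, Kline and Sun (2025) study adaptation in mean squared error for a scalar, and You, Yi and Cao (2026) study data-dependent balls that remain valid without a bias bound.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\odot$ for the entrywise product, and $\preceq$ for the positive semidefinite order. The standard normal distribution function is $\Phi$, and $c_\zeta=\Phi^{-1}(1-\zeta)$. We write $h(\cdot)$ for differential entropy and $\mathcal I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural.

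## 2 Problem setup and a review of point estimation

### 2.1 Problem setup

**Assumption 2.1.** We observe independent vectors $\hat\tau_0\sim N(\tau,\Sigma_0)$ and $\hat\tau_1\sim N(\tau+\Delta,\Sigma_1)$. The matrices $\Sigma_0\succ0$ and $\Sigma_1\succeq0$ are known. The parameter $\tau\in\mathbb R^d$ is unrestricted, and the bias $\Delta$ is unknown.

**Assumption 2.2.** The bias set is $\mathcal B=\{A\theta:\theta\odot\theta\in T\}$. Here $A$ is a $d\times n$ matrix, and $T\subset[0,\infty)^n$ is nonempty, compact, convex and closed under decreasing coordinates toward zero.

The box of Lin, Bickel and Ding (2026) is
$$\mathcal B=\{\Delta:|[\Sigma^{-1/2}\Delta]_j|\le b_j,\ j=1,\dots,d\},\tag{2.1}$$
for a scaling matrix $\Sigma\succ0$. It corresponds to $A=\Sigma^{1/2}$ and $T=\prod_j[0,b_j^2]$. Assumption 2.2 also covers all linear images of $\ell_p$ balls with $2\le p\le\infty$.

**Definition 2.1.** The minimax risk and the minimax radius at significance level $\zeta$ are
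$$R^*(\mathcal B)=\inf_{\check\tau}\ \sup_{\tau,\ \Delta\in\mathcal B}\mathrm E\|\Sigma_0^{-1/2}(\check\tau-\tau)\|^2,$$
$$r^*(\mathcal B,\zeta)=\inf_{\check\tau}\ \inf\Big\{r\ge0:\sup_{\tau,\ \Delta\in\mathcal B}\mathrm P\big(\|\Sigma_0^{-1/2}(\check\tau-\tau)\|>r\big)\le\zeta\Big\}.$$
The infima are over all estimators, which may be nonlinear and may depend on $\mathcal B$.

This loss is invariant to linear reparametrization. Its balls have the shape of the usual confidence ellipsoid based on $\hat\tau_0$.

### 2.2 Point estimation: a review

Write $Y=\hat\tau_1-\hat\tau_0$ and $\Omega=\Sigma_0+\Sigma_1$. The precision-weighted estimator is $\hat\tau_0+\Sigma_0\Omega^{-1}Y$. The multivariate pretest and soft-thresholding estimators of Lin, Bickel and Ding (2026) multiply the second term by a data-dependent scalar.

All three can lose a factor of order $d$. Take $\Sigma_0=\Sigma=I$ and $\Sigma_1=I/d$, with $b_1=\sqrt d$ and all other $b_j=0$. Using $\hat\tau_0$ for the first coordinate and $\hat\tau_1$ for the others gives risk below 2. At $\Delta=(\sqrt d,0,\dots,0)^\top$, however, the law of large numbers gives
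$$\min_{a\in\mathbb R}\|\hat\tau_0+aY-\tau\|^2=\{1/2+o_{\mathrm P}(1)\}d.$$

## 3 The inflated precision-weighted estimator

### 3.1 The estimator and its risk

Define the compact convex set
$$\mathcal G=\{AQA^\top:Q\succeq0,\ \operatorname{diag}Q\in T\}.$$
It contains $\Delta\Delta^\top$ for every $\Delta\in\mathcal B$. For $t>0$, let
$$S=t\cdot\operatorname*{arg\,max}_{\Gamma\in\mathcal G}\log\det(\Omega+t\Gamma),\qquad M=(\Omega+S)^{-1},\qquad\kappa=\operatorname{tr}(MS).\tag{3.1}$$
For the box (2.1), this is a convex program in $Q\succeq0$ with the $d$ linear constraints $Q_{jj}\le b_j^2$. It requires no search over the $2^d$ vertices. Its first-order condition is
$$t\operatorname{tr}(M\Gamma)\le\kappa\quad\text{for all }\Gamma\in\mathcal G.\tag{3.2}$$

With $t=1/4$, define
$$\hat\tau_{\rm IW}=\hat\tau_0+\Sigma_0MY,\qquad\nu=d-\operatorname{tr}(\Sigma_0M).$$
This is the precision-weighted estimator with $\Sigma_1$ inflated to $\Sigma_1+S$.

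**Theorem 3.1.** Under Assumptions 2.1 and 2.2,
$$0.62\,\nu\ \le\ R^*(\mathcal B)\ \le\ \sup_{\tau,\ \Delta\in\mathcal B}\mathrm E\|\Sigma_0^{-1/2}(\hat\tau_{\rm IW}-\tau)\|^2\ \le\ 5\nu.$$
In particular, the maximum risk of $\hat\tau_{\rm IW}$ is at most $8.1\,R^*(\mathcal B)$.

The theorem imposes no relation among $\Sigma_0$, $\Sigma_1$ and $A$. It also shows that the single program (3.1) determines the minimax risk up to a constant.

### 3.2 An entropy inequality

The difficult part of Theorem 3.1 is the lower bound. The estimator is Bayes under a flat prior on $\tau$ and the prior $N(0,S)$ on the bias, but the latter is not supported on $\mathcal B$. Shrinking it until most of its mass fits can cost a logarithm. We instead compress each underlying coordinate by a bounded increasing function. The risk in doing so is that the nonlinear prior could reveal much more information through precisely observed directions. The next lemma rules this out at the maximizer in (3.1).

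**Lemma 3.1.** Fix $t>0$. Let $F:\mathbb R\to[-t^{-1/2},t^{-1/2}]$ have a positive, bounded, continuous derivative. For $Z\sim N(0,1)$, put
$$m_2=\mathrm EF(Z)^2,\qquad\eta=\mathrm E\{F(Z)-Z\}^2,\qquad\ell=\mathrm E\log F'(Z),$$
and assume that $\ell$ is finite. Under Assumption 2.2, there are a centered Gaussian vector $G$, a function $\Delta$ of $G$ with values in $\mathcal B$, and a linear function $\tilde\Delta\sim N(0,S)$ of $G$, with the following properties. If $\xi\sim N(0,\Omega)$ is independent of $G$, and $Y=\Delta+\xi$ and $\tilde Y=\tilde\Delta+\xi$, then:

(a) $\mathrm E(\Delta-\tilde\Delta)^\top M(\Delta-\tilde\Delta)\le\eta\kappa$;

(b) $h(Y)\le h(\tilde Y)+(m_2-1)\kappa/2$;

(c) $h(Y\mid w)\ge h(\tilde Y)+\ell\kappa$ for every vector $w$ that is jointly Gaussian with $(G,\xi)$ and independent of $\tilde Y$.

The proof of (c) uses the coordinatewise transport method of Barthe (1998), in the entropic form used by Rioul (2017). The matrix entropy power inequality of Zamir and Feder (1993) is the closest result that we know, and it requires independent coordinates. Here the coordinates may be strongly dependent. The new observation is that optimality in (3.1) supplies the positivity that the Jacobian argument needs.

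The lemma also extends the peak-power bound of Shannon (1948) to every Gaussian vector channel, with the same constant and with correlated inputs.

**Corollary 3.1.** For any matrix $A$, let $g(t)=\max\frac12\log\det(I+tAQA^\top)$, over $Q\succeq0$ with all $Q_{jj}\le1$. Let $\xi\sim N(0,I)$. Then
$$g\Big(\frac2{\pi e}\Big)\le\sup\mathcal I(\theta;A\theta+\xi)\le g(1),$$
where the supremum is over random vectors $\theta\in[-1,1]^n$ independent of $\xi$. The constant $2/(\pi e)$ cannot be increased.

From now on we take $\Sigma_0=I$. This loses no generality: multiplying both estimators and $A$ by $\Sigma_0^{-1/2}$ preserves the assumptions, $\nu$, $R^*$ and $r^*$.

## 4 Confidence regions and the b-value

### 4.1 One center for all bias levels

We first give the counterpart of the risk lower bound.

**Lemma 4.1.** Under Assumptions 2.1 and 2.2, let $0<\zeta\le1/4$, $\sigma^2=\|\Sigma_1\|$ and $\delta=\max_{\Delta\in\mathcal B}\|\Delta\|$. Then
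$$r^*(\mathcal B,\zeta)\ge\max\Big\{\frac{\sqrt\nu}6,\ \min(c_\zeta,\delta),\ \frac{c_\zeta\sigma}{\sqrt{1+\sigma^2}}\Big\}.$$

Now fix $\mathcal B\ne\{0\}$ and consider the bias sets $b\mathcal B$ for $b\ge0$. For a matrix $W$, define
$$\beta(W)^2=\max_{\Gamma\in\mathcal G}\operatorname{tr}(W\Gamma W^\top),\qquad V(W)=(I-W)(I-W)^\top+W\Sigma_1W^\top.$$
The estimator $\hat\tau_0+WY$ has covariance $V(W)$, and its bias has norm at most $b\beta(W)$ on $b\mathcal B$. Put $z^2=2\log(3/\zeta)$. We construct the center in three steps.

1. Set $W_0=I$ and $s_0=(\operatorname{tr}\Sigma_1)^{1/2}+z\|\Sigma_1\|^{1/2}$.
2. For $k=1,2,\dots$, let $W_k$ minimize $\beta(W)$ subject to $V(W)\preceq I$ and $\operatorname{tr}V(W)\le4^{k-1}z^2$, and set $s_k=2^kz$. Skip infeasible indices. Stop at the first index with $\beta(W_k)=0$.
3. Write $\beta_k=\beta(W_k)$. Find the smallest $b\ge0$ at which the closed balls with centers $\hat\tau_0+W_kY$ and radii $s_k+b\beta_k$ have a common point. Let $\hat\tau_{\rm C}$ be the common point nearest to $\hat\tau_0$.

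The matrix $W=0$ is feasible once $4^{k-1}z^2\ge d$. The construction therefore solves $O(\log 2d)$ convex programs. Step 3 is well defined because only the last ball has $\beta_k=0$. It is a version of the method of Lepski (1990).

**Theorem 4.1.** Suppose that Assumptions 2.1 and 2.2 hold, $\mathcal B\ne\{0\}$, and $0<\zeta\le1/4$. Define the nested regions
$$\mathcal C(b)=\{\tau:\|\hat\tau_{\rm C}-\tau\|\le r(b)\},\qquad r(b)=2\min_k(s_k+b\beta_k).$$
For every $b\ge0$, the region $\mathcal C(b)$ has coverage at least $1-\zeta$ whenever $\Delta\in b\mathcal B$, and
$$r(b)\le72\,r^*(b\mathcal B,\zeta).$$

The benchmark may use a different nonlinear center at each $b$, and its regions need not be nested. We have not optimized the constant. The b-value for testing $\tau=0$ has the closed form
$$b^*=\inf\{b\ge0:0\in\mathcal C(b)\}=\max_k\frac{(\|\hat\tau_{\rm C}\|/2-s_k)_+}{\beta_k},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$.

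### 4.2 Comparison with regions of arbitrary shape

To compare different shapes, we use volume. Let $\Sigma_1\succ0$, and let $\Gamma_\circ$ maximize the concave function $\log\det\{I-(\Omega+\Gamma)^{-1}\}$ over $\mathcal G$. Put
$$M_\circ=(\Omega+\Gamma_\circ)^{-1},\qquad V_\circ=I-M_\circ,\qquad\hat\tau_\circ=\hat\tau_0+M_\circ Y,$$
$$\mathcal E=\big\{\tau:\|V_\circ^{-1/2}(\hat\tau_\circ-\tau)\|\le\sqrt d+\sqrt{2\log(1/\zeta)}\big\}.$$

**Theorem 4.2.** Suppose that Assumption 2.1 holds with $\Sigma_1\succ0$, that $\mathcal B$ is the box (2.1), and that $0<\zeta\le1/4$. Then $\mathcal E$ has coverage at least $1-\zeta$ for all $\tau$ and all $\Delta\in\mathcal B$. If any other region has this coverage and always has volume at most $\mathsf v$, then
$$\Big(\frac{\operatorname{vol}\mathcal E}{\mathsf v}\Big)^{1/d}\le C_d\Big(1+\sqrt{\frac{2\log(1/\zeta)}d}\Big).$$
The constants depend only on $d$ and satisfy $C_d\le3.3$ and $\lim_{d\to\infty}C_d<2.18$.

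This bound for $\mathcal E$ is nearly sharp. Take $\Sigma=I$, all $b_j=\epsilon$ and $\Sigma_1=\epsilon^4I$. As $\epsilon\to0$, we have $V_\circ/\epsilon^2\to I$, while a cube of side $\{2+o(1)\}\epsilon$ around $\hat\tau_1$ is valid. Letting $d\to\infty$ afterward, the left side tends to $\sqrt{\pi e/2}>2.06$.

## 5 Generalization to other constraints and losses

### 5.1 When linear estimators suffice

Consider the regression $Y=A\theta+\xi$ with $\xi\sim N(0,I)$ and $\theta\in\Theta$. Put $K=A\Theta$. Let $R(K)$ be the minimax risk for estimating $\mu=A\theta$ under squared Euclidean loss, and let $R_{\rm lin}(K)$ be the same quantity over affine estimators.

When $\Sigma_1=0$, any estimator $\hat\mu$ yields the estimator $\hat\tau_1-\hat\mu(Y)$ of $\tau$, with the same risk. Moreover, $\hat\tau_{\rm IW}$ has this form with $\hat\mu$ linear. Theorem 3.1 therefore extends the result of Donoho, Liu and MacGibbon (1990) to all designs, with a larger constant.

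**Corollary 5.1.** If $\Theta=\{\theta:\theta\odot\theta\in T\}$ with $T$ as in Assumption 2.2, then $R_{\rm lin}(A\Theta)\le8.1\,R(A\Theta)$ for every matrix $A$.

Which other constraints have this property? The outer volume ratio of a symmetric convex body $K\subset\mathbb R^k$ is
$$\operatorname{ovr}(K)=\min\{(\operatorname{vol}E/\operatorname{vol}K)^{1/k}:E\supset K\text{ is a centered ellipsoid}\}.$$
For a symmetric convex body $\Theta\subset\mathbb R^n$, define
$$\rho(\Theta)=\sup_{A\ne0}\frac{R_{\rm lin}(A\Theta)}{R(A\Theta)},\qquad v(\Theta)=\sup_{A\text{ of full row rank}}\operatorname{ovr}(A\Theta).$$

**Theorem 5.1.** There are universal constants $c,C>0$ such that every symmetric convex body $\Theta$ satisfies
$$c\,v(\Theta)^{2/3}\le\rho(\Theta)\le C\,v(\Theta)^2\log\{2v(\Theta)\}.$$

Thus, for a family of such constraints, linear estimators are minimax up to a constant for all designs if and only if the linear images of the constraints have bounded outer volume ratios. This condition is familiar in convex geometry, where it corresponds to weak cotype 2 of the dual norm (Milman and Pisier, 1986). For boxes it follows from volume bounds for zonotopes (Ball, 1991). Theorem 5.1 gives the condition a statistical meaning. Its constants are much larger than that of Corollary 5.1.

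### 5.2 Other quadratic losses

Theorem 3.1 does not extend to arbitrary quadratic losses. The obstruction is the classical fact that Euclidean subspaces of $\ell_\infty^d$ are poorly complemented.

**Proposition 5.1.** For every $d\ge5$, there is a model satisfying Assumption 2.1 with $\Sigma_1=0$ and a box as its bias set, together with a positive semidefinite quadratic loss, in which every affine estimator has maximum risk at least $\lfloor\log_5d\rfloor/26$ times the minimax risk.

## 6 Discussion

For a box of biases and the Mahalanobis loss of the unbiased estimator, a suitable covariance inflation is minimax up to a factor that depends on neither the dimension nor the correlations. We do not know the best possible factor. The constant in Theorem 4.1 is too large to predict numerical performance, and that theorem covers one ray of bias bounds at a time. Our results concern a single biased estimator, and the case of several biased vector estimators is not settled here.

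## A Proofs of the main results

We use Gaussian concentration in the following form. If $X$ is Gaussian with covariance $V$ and any mean, then for $x\ge0$,
$$\mathrm P\big\{\|X\|>(\mathrm E\|X\|^2)^{1/2}+x\|V\|^{1/2}\big\}\le e^{-x^2/2}.\tag{A.1}$$

### A.1 Proof of Lemma 3.1

If $S=0$, take $\Delta=\tilde\Delta=0$. Suppose that $S\ne0$.

*Step 1: the prior.* Write $S=tAQA^\top$ with $Q\succeq0$ and $\operatorname{diag}Q\in T$. Let $a_j$ be the columns of $A$. Keep only the indices with $(tQ_{jj})^{1/2}a_j\ne0$, and let $L$ have these vectors as its columns. Let $P$ be the correlation matrix of $Q$ on these indices, so that $S=LPL^\top$. Define
$$G\sim N(0,P),\qquad\tilde\Delta=LG,\qquad\Delta=LF(G),$$
where $F$ acts coordinatewise. Since $tQ_{jj}F(G_j)^2\le Q_{jj}$, we have $\Delta\in\mathcal B$.

For any correlation matrix $P'$, the matrix $LP'L^\top$ belongs to $t\mathcal G$. With $B=L^\top ML$, condition (3.2) gives
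$$\operatorname{tr}(BP')\le\kappa=\operatorname{tr}(BP).\tag{A.2}$$

*Step 2: parts (a) and (b).* The second-moment matrices of $F(G)-G$ and $F(G)$ are $\eta$ and $m_2$ times correlation matrices, respectively. Hence (A.2) gives (a), and also $\mathrm E\Delta^\top M\Delta\le m_2\kappa$. Since $\operatorname{tr}(M\Omega)=d-\kappa$,
$$\mathrm EY^\top MY\le d+(m_2-1)\kappa.$$
The entropy of $Y$ is at most its cross-entropy with the law $N(0,M^{-1})$ of $\tilde Y$. That cross-entropy equals $h(\tilde Y)+(\mathrm EY^\top MY-d)/2$, which proves (b).

*Step 3: stationarity.* Write $P$ as the Gram matrix of unit vectors $q_j$. By (A.2), each $q_j$ maximizes $\langle q,\sum_{l\ne j}B_{jl}q_l\rangle$ over unit vectors $q$. So $\sum_{l\ne j}B_{jl}q_l$ is a nonnegative multiple of $q_j$. Because $B_{jj}>0$, it follows that $\sum_lB_{jl}q_l=\lambda_jq_j$ with $\lambda_j>0$. With $\Lambda=\operatorname{diag}(\lambda_j)$, we obtain
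$$BP=\Lambda P,\qquad\sum_j\lambda_j=\kappa,\qquad PL^\top=\Lambda^{-1}L^\top MS.\tag{A.3}$$

*Step 4: a change of variables.* The residual $U=G-PL^\top M\tilde Y$ is uncorrelated with $\tilde Y$. Thus the Gaussian pair $(U,w)$ is independent of $\tilde Y$. We have $Y=\Psi_U(\tilde Y)$, where
$$\Psi_u(y)=y+L\{F(u+PL^\top My)-(u+PL^\top My)\}.$$
Let $D$ be the diagonal matrix with entries $F'(u+PL^\top My)$. The Jacobian matrix of $\Psi_u$ is
$$J(D)=I+L(D-I)PL^\top M=(\Omega+LDPL^\top)M.$$
Put $N=\Omega^{-1}-M\succeq0$, so that $MS=N\Omega$. The last identity in (A.3) gives
$$J(D)=(I+LD\Lambda^{-1}L^\top N)\,\Omega M,$$
and therefore
$$\det J(D)=\det(I+N^{1/2}LD\Lambda^{-1}L^\top N^{1/2})\det(\Omega M).\tag{A.4}$$
This is at least $\det(\Omega M)>0$ for every positive diagonal $D$.

Since $J$ is affine in $D$, we have $\Psi_u(y)-\Psi_u(y')=J(\bar D)(y-y')$, where $\bar D$ is the average of $D$ along the segment. Hence $\Psi_u$ is injective. Conditioning reduces entropy, so the change of variables formula yields
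$$h(Y\mid w)\ge h(Y\mid U,w)=h(\tilde Y)+\mathrm E\log\det J\{\operatorname{diag}F'(G)\}.\tag{A.5}$$
The expectation is finite by (A.4) and the boundedness of $F'$.

*Step 5: the determinant.* By (A.4) and the Cauchy–Binet formula, $\det J(D)$ is a polynomial in the entries of $D$ with nonnegative coefficients. Consequently,
$$f(x)=\log\det J\{\operatorname{diag}(e^{x_j})\}$$
is convex. Since $J(I)=I$, we have $f(0)=0$. By (A.3), $\partial_jf(0)=(PB)_{jj}=\lambda_j$. Hence $f(x)\ge\sum_j\lambda_jx_j$. Each $G_j$ is standard normal, so the expectation in (A.5) is at least $\ell\sum_j\lambda_j=\ell\kappa$. This proves (c). ∎

### A.2 Proof of Theorem 3.1

Let $H=I-M$. Since $\Sigma_0=I$, we have $0\preceq H\preceq I$ and $M^2\preceq M$. Also,
$$\nu=\operatorname{tr}H=\operatorname{tr}\{M(\Sigma_1+S)\}\ge\kappa.$$
Let $\xi_0$ and $\xi_1$ be the sampling errors of the two estimators, and put $\xi=\xi_1-\xi_0$. The error of $\hat\tau_{\rm IW}$ is $\xi_0+MY$.

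*Upper bound.* For fixed $\Delta\in\mathcal B$, condition (3.2) gives $\|M\Delta\|^2\le\Delta^\top M\Delta\le4\kappa$. The covariance of the error is
$$I-2M+M\Omega M=H-MSM\preceq H.\tag{A.6}$$
The risk is thus at most $4\kappa+\nu\le5\nu$.

*Lower bound.* Assume that $\nu>0$. Apply Lemma 3.1 with $t=1/4$ and $F(x)=4\Phi(x/\sqrt2)-2$, for which $F'(x)=(2/\sqrt\pi)e^{-x^2/4}$. The Gaussian arcsine formula and integration by parts give
$$m_2=\frac8\pi\arcsin\frac13,\qquad\mathrm EZF(Z)=\sqrt{\frac8{3\pi}},\qquad\ell=\log\frac2{\sqrt\pi}-\frac14.$$
These are $0.86538\ldots$, $0.92131\ldots$ and $-0.12921\ldots$. Hence
$$\eta<0.0228,\qquad(m_2-1)/2-\ell<0.062.$$

Draw $\Delta$ from the prior of the lemma, and independently draw $\tau\sim N(0,mI)$. Define
$$w=\xi_0+M\tilde Y.$$
This Gaussian vector has covariance $H$ and is uncorrelated with $\tilde Y$. Part (a) of the lemma gives
$$\mathrm E\|\hat\tau_{\rm IW}-\tau-w\|^2=\mathrm E\|M(\Delta-\tilde\Delta)\|^2\le0.0228\,\nu.\tag{A.7}$$
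Parts (b) and (c) give $\mathcal I(w;Y)\le0.062\,\nu$.

The full data are $X=(Y,\hat\tau_0)$. Given $\xi_0$, the vector $\hat\tau_0=\tau+\xi_0$ is independent of $(w,Y)$. The chain rule and data processing therefore give
$$\mathcal I(w;X)\le\mathcal I(w;Y)+\mathcal I(\xi_0;\hat\tau_0)\le0.062\,\nu+\frac d2\log(1+1/m).\tag{A.8}$$

Let $\check\tau$ be any estimator, and put $\hat w=\hat\tau_{\rm IW}-\check\tau$, which is a function of $X$. Then
$$\check\tau-\tau=(w-\hat w)+(\hat\tau_{\rm IW}-\tau-w).\tag{A.9}$$
In an eigenbasis of $H$, the coordinates $w_i$ are independent with variances $\omega_i\le1$ that sum to $\nu$. Put $\mathcal I_i=\mathcal I(w_i;X)$. Independence gives $\sum_i\mathcal I_i\le\mathcal I(w;X)$. The Gaussian rate-distortion bound and Jensen's inequality yield
$$\mathrm E\|w-\hat w\|^2\ge\sum_i\omega_ie^{-2\mathcal I_i}\ge\nu\exp\Big(-\frac2\nu\sum_i\omega_i\mathcal I_i\Big)\ge\nu e^{-2\mathcal I(w;X)/\nu}.$$
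Combine this with (A.7)–(A.9), using the triangle inequality in $L^2$, and let $m\to\infty$. We obtain
$$R^*(\mathcal B)\ge\big(e^{-0.062}-\sqrt{0.0228}\big)^2\nu\ge0.62\,\nu.\qquad∎$$

### A.3 Proof of Lemma 4.1

Write $r^*=r^*(\mathcal B,\zeta)$. Suppose that the laws of the data under $(\tau,\Delta)$ and $(-\tau,-\Delta)$ are at Mahalanobis distance less than $2c_\zeta$. No test between them has both error probabilities at most $\zeta$, so $r^*\ge\|\tau\|$. Taking $\tau=-\Delta$ gives $r^*\ge\min(c_\zeta,\delta)$. Taking $\Delta=0$, with $\tau$ along a leading eigenvector of $\Sigma_1$, gives $r^*\ge c_\zeta\sigma/\sqrt{1+\sigma^2}$.

It remains to prove $r^*\ge\sqrt\nu/6$ when $\nu>0$. Let $k=\nu/\|H\|$, and note that $k\ge\nu$.

*Case $k<8$.* For a unit vector $u$ and a feasible $Q$,
$$u^\top AQA^\top u\le\Big(\sum_j|a_j^\top u|Q_{jj}^{1/2}\Big)^2\le\delta^2.$$
Thus $\|S\|\le\delta^2/4$. The function $x/(1+x)$ is increasing and subadditive, so the two bounds above give
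$$\|H\|\le\frac{\sigma^2}{1+\sigma^2}+\min(1,\delta^2/4)\le\frac{2(r^*)^2}{c_{1/4}^2}.$$
Since $c_{1/4}>0.674$, we get $\nu<8\|H\|\le36(r^*)^2$.

*Case $k\ge8$.* Suppose that some $\check\tau$ has a valid radius of at most $0.19\sqrt\nu$. Use the prior from Section A.2. By (A.7) and Markov's inequality, the last term in (A.9) has norm above $0.31\sqrt\nu$ with probability less than $1/4$. The event
$$E=\{\|w-\hat w\|\le\sqrt\nu/2\}$$
therefore has probability at least $1/2$.

If $w$ and $X$ were independent with the same marginals, Anderson's inequality would bound the probability of $E$ by
$$\mathrm P(\|w\|^2\le\nu/4)\le e^{3k/8}\prod_i(1+3\omega_i/\|H\|)^{-1/2}\le e^{(3/8-\log2)k}\le e^{-0.318k}.$$
Here we used Chernoff's bound and $\log(1+3x)\ge x\log4$ on $[0,1]$. Data processing for the indicator of $E$ now gives $\mathcal I(w;X)\ge0.159k-\log2$. Comparing with (A.8) as $m\to\infty$ yields $0.097k\le\log2$, which contradicts $k\ge8$. ∎

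### A.4 Proof of Theorem 4.1

*Coverage.* By (A.1), the probability that some $\hat\tau_0+W_kY$ is farther than $s_k$ from its mean is at most
$$\zeta/3+\sum_{k\ge1}(\zeta/3)^{4^{k-1}}\le\zeta.$$
Outside this event, if $\Delta\in b\mathcal B$, then $\tau$ lies in all the balls of step 3 at level $b$. The level selected in step 3 is then at most $b$, so $\hat\tau_{\rm C}$ lies in those balls too. Hence $\|\hat\tau_{\rm C}-\tau\|\le r(b)$.

*Radius.* Fix $b$. Compute $r^*$, $\nu$, $M$ and $\delta$ for the set $b\mathcal B$. The normal hazard rate is at most $x+1$ for $x\ge0$. Integrating it gives
$$z^2\le2\log6+2c_\zeta+c_\zeta^2,$$
and so $z\le3.5c_\zeta$.

Suppose first that $r^*\ge c_\zeta/\sqrt2$, so that $z\le5r^*$. Let $k\ge1$ be the smallest index with $4^{k-1}z^2\ge\nu$. By (A.6), the matrix $M$ is feasible at this index. By (3.2), applied to $b^2\mathcal G$, we have $b\beta(M)\le2\sqrt\nu$. Lemma 4.1 then gives
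$$s_k+b\beta_k\le\max(2z,4\sqrt\nu)+2\sqrt\nu\le36r^*.$$
If step 2 stopped before $k$, its last index satisfies the same bound.

Suppose next that $r^*<c_\zeta/\sqrt2$. Lemma 4.1 implies $\sigma<1$, $c_\zeta\sigma\le\sqrt2r^*$ and $\delta\le r^*$. Moreover, $H\succeq I-(I+\Sigma_1)^{-1}\succeq\Sigma_1/2$, so $\operatorname{tr}\Sigma_1\le2\nu\le72(r^*)^2$.

Nesterov (1998) shows that, for any $B\succeq0$ and any correlation matrix $P$,
$$\operatorname{tr}(BP)\le\frac\pi2\max_{x\in\{-1,1\}^n}x^\top Bx.$$
Rescaling by the diagonal of each feasible $Q$ gives $b\beta_0\le\sqrt{\pi/2}\,\delta$. Therefore
$$s_0+b\beta_0\le\big(\sqrt{72}+3.5\sqrt2+\sqrt{\pi/2}\big)r^*\le15r^*.$$
In both cases, $r(b)\le72r^*$. ∎

### A.5 Proof of Theorem 4.2

The estimator $\hat\tau_\circ$ has bias $M_\circ\Delta$ and covariance $V_\circ-M_\circ\Gamma_\circ M_\circ\preceq V_\circ$. The first-order condition for $\Gamma_\circ$ is
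$$\operatorname{tr}(V_\circ^{-1}M_\circ\Gamma M_\circ)\le\operatorname{tr}(V_\circ^{-1}M_\circ\Gamma_\circ M_\circ)\quad\text{for all }\Gamma\in\mathcal G.$$
Taking $\Gamma=\Delta\Delta^\top$ gives $\mathrm E\|V_\circ^{-1/2}(\hat\tau_\circ-\tau)\|^2\le d$. Coverage follows from (A.1).

For the lower bound, draw $\Delta\sim N(0,\Gamma_\circ)$ and, independently, $\tau\sim N(0,mI)$. Šidák's (1967) inequality says that the probability of a centered box under a centered Gaussian law is at least the product of the marginal probabilities. Thus $\mathrm P(\Delta\in\mathcal B)\ge p^d$, where $p=2\Phi(1)-1$. Any valid region consequently covers $\tau$ with prior probability at least $3p^d/4$.

The posterior of $\tau$ is Gaussian, with a nonrandom covariance that tends to $V_\circ$ as $m\to\infty$. Among sets of a given volume, a level set of the posterior density has the largest posterior probability. Hence $\mathsf v$ is at least the volume of $\{x:x^\top V_\circ^{-1}x\le q\}$, where $\mathrm P(\chi_d^2\le q)=3p^d/4$.

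For $0<x\le1$, Chernoff's bound gives $\mathrm P(\chi_d^2\le x^2d)\le\{xe^{(1-x^2)/2}\}^d$. So $q\ge x_d^2d$, where $x_d\in(0,1)$ solves
$$xe^{(1-x^2)/2}=(3/4)^{1/d}p.$$
The result follows with $C_d=1/x_d$. Indeed, $x_d\ge3p/(4\sqrt e)>0.31$, and $x_d\to0.460\ldots$. ∎

### A.6 Proof of Theorem 5.1

Write $\rho=\rho(\Theta)$ and $v=v(\Theta)$. For $K=A\Theta$, let $\mathcal S$ be the convex hull of $\{\mu\mu^\top:\mu\in K\}$. In this proof, $S$ denotes an element of $\mathcal S$, with eigenvalues $s_1\ge s_2\ge\cdots$.

*Upper bound.* Put $t=2/(\pi e^9v^2)$. Choose $k\ge0$ and $S\in\mathcal S$ jointly to maximize
$$\psi=\sum_{i\le k}\log(ts_i).$$
Let $\Pi$ project onto $k$ leading eigenvectors of $S$. For $\mu\in K$, the matrix $(kS+\mu\mu^\top)/(k+1)$ belongs to $\mathcal S$ and dominates $(k\Pi S\Pi+\mu\mu^\top)/(k+1)$. If $\Pi\ne I$, the product of its $k+1$ largest eigenvalues is therefore at least
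$$\frac{\|(I-\Pi)\mu\|^2}{e(k+1)}\prod_{i\le k}s_i.$$
Maximality of $\psi$ implies
$$\|(I-\Pi)\mu\|^2\le e(k+1)/t\quad\text{for all }\mu\in K.\tag{A.10}$$

If $k=0$, the estimator zero has maximum risk $\delta^2=\max_K\|\mu\|^2\le e/t$. A two-point comparison gives $R(K)\ge c\min(\delta^2,1)$, so the ratio of risks is at most $C/t$.

If $k\ge1$, the estimator $\Pi Y$ has risk at most $k+e(k+1)/t\le7k/t$. Choose a random $\mu\in K$ such that $\Pi\mu$ is uniform on the $k$-dimensional body $\Pi K$. Put
$$S'=\mathrm E\mu\mu^\top\in\mathcal S,\qquad i(x)=2\,\mathcal I(\mu;\sqrt x\mu+\xi).$$
The Gaussian entropy bound and Fischer's determinant inequality give
$$i(t)\le\log\det(I+t\Pi S'\Pi)+t\operatorname{tr}\{(I-\Pi)S'\}\le\psi+k\log2+e(k+1)\le\psi+7k.$$
The second inequality uses eigenvalue interlacing, the maximality of $\psi$, and (A.10).

Now work in the range of $\Pi$. If the ellipsoid $\{x:x^\top E^{-1}x\le1\}$ contains $\Pi K$, then $\operatorname{tr}(E^{-1}\Pi S\Pi)\le1$. The arithmetic–geometric mean inequality gives $\det E\ge k^k\prod_{i\le k}s_i$. A ball of radius $\sqrt k$ in $\mathbb R^k$ has volume at least $2^k$, so
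$$\operatorname{vol}(\Pi K)\ge(2/v)^k\prod_{i\le k}s_i^{1/2}.$$
It follows that
$$i(1)\ge2h(\Pi\mu)-k\log(2\pi e)\ge\psi+k\log\frac2{\pi ev^2t}=\psi+8k.$$

By the identity of Guo, Shamai and Verdú (2005), $i'(x)$ equals the minimum mean squared error for estimating $\mu$ from $\sqrt x\mu+\xi$. For $x\le1$ we have $\sqrt x\mu\in K$, so $i'(x)\le R(K)/x$. Thus
$$k\le i(1)-i(t)\le R(K)\log(1/t).$$
This gives $R_{\rm lin}(K)\le7t^{-1}\log(1/t)R(K)$, as required.

*Lower bound.* Let $K=A\Theta\subset\mathbb R^k$ be a body. Pisier (1989, Chapter 7) proves the existence of an ellipsoid $D$ with the following property, for a universal constant $C_0$. For every $u\ge1$, at most $\exp(C_0k/u)$ translates of $uD$ cover $K$, and at most that many translates of $uK$ cover $D$.

An invertible linear map does not change $\operatorname{ovr}(K)$, so we may take $D$ to be the unit ball. Then $\operatorname{vol}K\ge e^{-C_0k}\operatorname{vol}D$. Under noise variance $\sigma^2$, least squares over the centers of the first covering has maximum risk at most
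$$C_1(u^2+\sigma^2k/u),$$
where $C_1\ge1$ is universal. This is the standard risk bound for least squares over a finite set.

Let $S$ maximize the determinant over $\mathcal S$. The first-order condition gives $K\subset\{x:x^\top S^{-1}x\le k\}$, so
$$\operatorname{ovr}(K)\le e^{C_0}\prod_{j\le k}(ks_j)^{1/(2k)}.\tag{A.11}$$
There is a symmetric prior on $K$ with covariance $S$. Under it, every affine estimator has risk at least $\sum_is_i\sigma^2/(s_i+\sigma^2)$. For $\sigma^2=s_j$, this is at least $js_j/2$. Changing the noise level amounts to rescaling $A$, so the definition of $\rho$ gives
$$js_j\le2\rho C_1(u^2+s_jk/u).$$
Taking $u=4\rho C_1k/j\ge1$ yields $ks_j\le64C_1^3\rho^3(k/j)^3$. Substitute this in (A.11) and use $k!\ge(k/e)^k$. We get $\operatorname{ovr}(K)\le C\rho^{3/2}$. Taking the supremum over $A$ completes the proof. ∎

## B Proofs of additional results

### B.1 Proof of Corollary 3.1

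The upper bound is the Gaussian entropy bound, applied with $Q=\mathrm E\theta\theta^\top$. For the lower bound, apply Lemma 3.1(c) with
$$\Omega=I,\qquad t=\frac2{\pi e},\qquad w=0,\qquad F(x)=\sqrt{\pi e/2}\,\{2\Phi(x)-1\}.$$
Here $\ell=0$, so $\mathcal I(\theta;Y)=h(Y)-h(\xi)\ge h(\tilde Y)-h(\xi)=g(t)$.

For $d=n=1$ and $A\to\infty$, the supremum equals $\frac12\log\{2A^2/(\pi e)\}+o(1)$, by Shannon's (1948) asymptotic formula under a peak constraint. The constant is therefore sharp. ∎

### B.2 Proof of Proposition 5.1

Here we use unnormalized coordinates. Let $k=\lfloor\log_5d\rfloor$. Choose a $d\times k$ matrix $U$ whose rows are unit vectors and include a $1/2$-net of the unit sphere. Then $\|x\|\le2\|Ux\|_\infty$ for all $x$. Put $U^+=(U^\top U)^{-1}U^\top$. Take
$$\mathcal B=[-1,1]^d,\qquad\Sigma_1=0,\qquad\Sigma_0=\epsilon^2I+\epsilon^{-2}UU^\top,$$
with loss $\|U^+(\check\tau-\tau)\|^2$.

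Let $\Pi=I-UU^+$, and let $\hat\Delta$ minimize $\|\Pi(Y-\Delta')\|$ over $\Delta'\in\mathcal B$. Then $\|\Pi(\hat\Delta-\Delta)\|\le2\|\Pi\xi_0\|$, and hence
$$\|U^+(\hat\Delta-\Delta)\|\le4+4\|\Pi\xi_0\|.$$
Since $\Pi\xi_0\sim N(0,\epsilon^2\Pi)$, the estimator $\hat\tau_1-\hat\Delta$ has maximum risk at most $16+o(1)$ as $\epsilon\to0$.

An affine estimator with finite maximum risk satisfies $U^+\check\tau=U^+\hat\tau_0+WY+a$ for some $W$ and $a$. Its variance is at least $\epsilon^{-2}\|I-WU\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Either this exceeds $k$, or $\operatorname{tr}(WU)\ge(1-\epsilon)k$.

In the second case, let $g\sim N(0,I_k)$ and $\Delta=\operatorname{sign}(Ug)$. Then
$$\mathrm E\,g^\top(W\Delta+a)=\sqrt{2/\pi}\,\operatorname{tr}(WU).$$
By the Cauchy–Schwarz inequality, the maximum squared bias is at least $(2/\pi)(1-\epsilon)^2k$. In both cases, the ratio of maximum risks is at least $\{1-o(1)\}k/(8\pi)$, which exceeds $k/26$ for small $\epsilon$. ∎
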